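# TWO THIRDS IS THE OPTIMAL APPROXIMATION EXPONENT FOR PRE-INDEXING ATTACKS ON NEURAL SUBGRAPH RETRIEVERS, ASSUMING NEAR-EXPONENTIAL HARDNESS OF 3SAT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a pre-indexing attack on a neural subgraph retriever, an adversary flips one node pair in each of at most $B$ corpus graphs to maximize a pairwise ranking loss. Suppose that attack scores are nonnegative, and that every graph meets or violates the margin in a $\beta$ fraction of its pairs. The greedy routine behind QUPAC then has ratio $1-e^{-\beta}\approx\beta$. We determine how far the exponent of $\beta$ can be lowered. First, we give a deterministic polynomial-time attack with ratio $\max\{\beta,\beta^{2/3}/23\}$. Second, we show that no polynomial-time attack has ratio $\beta^{2/3-\varepsilon}$, unless 3SAT with $m$ clauses can be solved in time $2^{m/2^{\Omega(\sqrt{\log m})}}$. Under the weaker Satisfiability Hypothesis, we rule out ratio $\beta^{1/2-\varepsilon}$. The lower bounds treat $\beta$ as part of the input and use a budget equal to the corpus size. They hold for a white box adversary, exact subgraph labels and an explicitly constructed message-passing retriever.

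## 1 INTRODUCTION

A neural subgraph retriever (NSR) ranks corpus graphs by a learned distance, which should be small when the corpus graph contains the query graph. Anonymous (2027) study a vendor who edits the corpus once, before it is indexed. Their method, QUPAC, seeks label-preserving edits that maximize the hinge ranking loss over a query workload.

Their analysis rests on a parameter $\beta$, which they write $\beta_0$. It is a lower bound on the fraction of each graph's positive–negative pairs on which the hinge is active. For nonnegative attack scores, they show that the objective is monotone and $\beta$-submodular. They then obtain the ratio $1-e^{-\beta}$ from Bian et al. (2017). An accurate retriever has few active pairs, so the behavior for small $\beta$ is what matters.

These two properties cannot give more. In the value-oracle model, polynomially many queries do not beat ratio $\beta$ by any constant for monotone $\beta$-submodular functions (Bai & Bilmes, 2018, Theorem 4.1). Any improvement must use the ranking loss itself.

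**Our goal** We ask for the best ratio, as a power of $\beta$, that any efficient adversary can guarantee.

### 1.1 PRESENT WORK

We work under the two assumptions above and show that the answer is $\beta^{2/3}$. The lower bound is conditional on the hardness of 3SAT.

**An attack that beats the oracle barrier** The increase in loss is a linear term plus an inner product of two functions of small mass. We guess one edit of the optimal attack and repeatedly cover the range of distances through which it moves its graph. This gives ratio $\Omega(\beta^{2/3})$ in polynomial time (Theorem 2).

**A matching lower bound** Ratio $\beta^{2/3-\varepsilon}$ in polynomial time would solve 3SAT in time $2^{m/2^{\Omega(\sqrt{\log m})}}$ (Theorem 3). The algorithms that recently refuted the Exponential Time Hypothesis (ETH) take time $2^{O(m/\sqrt{\log m})}$. Our bound applies to every efficient attack, including any that prunes candidates by nearest neighbor search.

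**An agreement test with squared error** The main ingredient is a test in which each player takes part with probability $1/K$ and answers with a list of $K$ values. A sufficiently inconsistent pair passes with conditional probability about $1/K^2$ (Proposition 5). A plain equality test in the same reduction yields only the exponent $1/2$.

## 2 PRELIMINARIES

**Notation** The corpus is indexed by $C=[N]$, and the workload by $Q$. An *action* $e=(c,\delta)$ flips a node pair $\delta$ of $G_c$ without changing any label $y(G_q,G_c)$, $q\in Q$. Its attack score is
$$A_q(e)=y(G_q,G_c)\big(\mathrm d_\theta(G_q,G_c\oplus\delta)-\mathrm d_\theta(G_q,G_c)\big).$$
An *attack* is a set $X$ of at most $B$ actions on distinct graphs. With $\overline G_c$ denoting the graphs after the attack and $\gamma$ the margin, its loss is
$$\mathcal L(X)=\sum_{q\in Q}\ \sum_{c\text{ relevant}}\ \sum_{c'\text{ non-relevant}}\big[\gamma+\mathrm d_\theta(G_q,\overline G_c)-\mathrm d_\theta(G_q,\overline G_{c'})\big]_+ .$$
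Its *gain* is $\Delta(X)=\mathcal L(X)-\mathcal L(\emptyset)$. Logarithms are to base two.

**Regular instances** A pair is *active* if the argument of its hinge is nonnegative on the clean corpus. An instance is *$\beta$-regular*, for $\beta\in(0,1]$, if it meets the hypotheses of Theorem 1 of Anonymous (2027):

**(1)** Every attack score is nonnegative.

**(2)** For every $q$ and $c$, at least a $\beta$ fraction of the pairs of $q$ that contain $c$ are active.

**Approximation ratio** The adversary receives the labels, the actions and all distances. We write $n$ for the length of this input. An algorithm has ratio $\rho(\beta)$ if, on every $\beta$-regular instance, it returns $X$ with $\mathcal L(X)\ge\rho(\beta)\,\mathrm{OPT}$, where $\mathrm{OPT}=\max_X\mathcal L(X)$. A ratio for the gain implies the same ratio for the loss. We prove our guarantee for the gain and our lower bounds for the loss, so each holds for both.

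**Hardness assumptions** ETH is false (OpenAI, 2026; Claude, 2026), and we do not use it. We use two weaker statements about 3SAT with $m$ clauses.

— *SH:* For no $\xi>0$ is there an algorithm with time $2^{O(m^{1-\xi})}$. This is the Satisfiability Hypothesis (Stearns & Hunt, 1990; MIT Hardness Group, 2026, Lemma 2.1).

— *SH⁺:* For no $\xi>0$ is there an algorithm with time $2^{O(m/2^{\xi\sqrt{\log m}})}$.

The name SH⁺ is ours. It implies SH. It follows from the hypothesis that, for some constant $c$, satisfiability has no $2^{m/\log^c m}$-time algorithm, which remains open (MIT Hardness Group, 2026, Section 1.2).

**Gap formulas** We use the quasilinear PCP theorem (Dinur, 2007), as stated by Dinur & Manurangsi (2018, Theorem 6). There are constants $\eta,\lambda>0$ and a polynomial-time map from 3CNF formulas with $m_0$ clauses to 3CNF *gap formulas* with $m\le m_0\operatorname{polylog}m_0$ clauses. Each variable of the output occurs in at most $\lambda$ clauses. The output is satisfiable if the input is. Otherwise, every assignment violates at least $\eta m$ clauses.

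## 3 PROPOSED APPROACH

### 3.1 CHARACTERIZATION OF THE GAIN

For query $q$, place each relevant graph on the real line at its distance plus $\gamma$, and each non-relevant graph at its distance. An action $e$ moves its graph through an interval $I_q(e)$ of length $A_q(e)$.

Discard queries that have no pairs. Call one label class of $q$ *small* and the other *large*, so that the small class has size $s_q\le N/2$. Give $Q\times\mathbb R$ the measure $d\mu=Ns_q\,dt$. For $e=(c,\delta)$, define
$$u_e(q,t)=\frac{\mathbf 1[c\text{ in the small class},\,t\in I_q(e)]}{s_q},\qquad v_e(q,t)=\frac{\mathbf 1[c\text{ in the large class},\,t\in I_q(e)]}{N}.$$
Let $U_X=\sum_{e\in X}u_e$, $V_X=\sum_{e\in X}v_e$ and $g(X)=\sum_{e\in X}\Delta(\{e\})$. Both $U_X$ and $V_X$ take values in $[0,1]$. All proofs are in Appendix C.

**Lemma 1 (Bilinear form).** On a $\beta$-regular instance, every attack satisfies
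$$\Delta(X)=g(X)+\int U_XV_X\,d\mu\ \le\ \frac{g(X)}\beta,\qquad \int U_X\,d\mu\le\frac{2g(X)}\beta,\qquad\int V_X\,d\mu\le\frac{g(X)}\beta .$$

### 3.2 AN ATTACK BY REPEATED COVERING

An objective that is additive over actions is easy to maximize: take the best action of each graph, and then the best $B$ graphs. Every maximization in lines 1, 4 and 5 below has this form.

> **Algorithm 1: Covering attack**
> 1. Record an attack maximizing $g$. If $B=1$, return it. Set $r=\lfloor\beta^{-2/3}\rfloor$.
> 2. For each action $e$, let $Z_0=W_e$ be the support of $v_e$, and run line 3.
> 3. For $s=1,\dots,r+1$, run lines 4–6.
> 4. Choose an attack $Y_s$ maximizing $\int_{Z_{s-1}}V_{Y_s}\,d\mu$. Let $Z_s$ be the part of $W_e$ where $V_{Y_1}+\dots+V_{Y_s}<1$.
> 5. Choose an attack $X_s$ maximizing $\int U_{X_s}V_{Y_s}\,d\mu$.
> 6. Merge $X_s$ and $Y_s$ into one attack (Appendix C.2) and record it.
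> 7. Return the best recorded attack.

**Theorem 2 (Guarantee).** **(1)** On $\beta$-regular instances, Algorithm 1 runs in polynomial time and attains at least a $\max\{\beta,\beta^{2/3}/23\}$ fraction of the optimal gain. **(2)** If only condition (2) of regularity holds, a deterministic polynomial-time algorithm attains loss at least $\beta^{2/3}\,\mathrm{OPT}/92$.

## 4 LOWER BOUND

**Theorem 3 (Hardness).** For every $\varepsilon\in(0,1/2)$ there is $\tau>0$ such that the following hold for deterministic algorithms that run in time $n^{O(\beta^{-\tau})}$. These include all polynomial-time algorithms.

**(1)** Under SH⁺, none has ratio $\beta^{2/3-\varepsilon}$ for all sufficiently small $\beta$.

**(2)** Under SH, none has ratio $\beta^{1/2-\varepsilon}$ for all sufficiently small $\beta$.

Both statements hold with $B=N$, labels given by subgraph containment, and all label-preserving flips allowed. The distance is $\|[\boldsymbol h^{(q)}-\boldsymbol h^{(c)}]_+\|_1$, for a ReLU message-passing encoder that is given to the adversary.

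Since $B=N$, the difficulty lies entirely in choosing the flips for a fixed set of graphs. This is the inner maximization that defines the set function $F$ of Anonymous (2027).

**High level overview** Corpus graphs act as players, and their flips are partial assignments to a gap formula. Two graphs earn a joint reward when they move on the same query. Relative to the reward from a satisfying assignment, graphs acting alone earn about $\beta K$, and inconsistent assignments earn about $1/K^2$. Taking $K=\beta^{-1/3}$ gives the gap $\beta^{2/3}$.

### 4.1 REDUCTION FROM A DESIGN

A *design* with parameters $(\alpha,K,k,L)$, where $1/\alpha$ and $L\ge2$ are powers of two and $L^k\le K$, has three components.

— *Checkers:* a finite set $\mathcal V$.

— *Cells:* a multiset $\mathcal T$ of subsets of $\mathcal V$. A uniform cell $T$ satisfies $\Pr[j\in T]=\alpha$ and $\Pr[j,j'\in T]\le\alpha^2(1+\alpha)$ for all $j\ne j'$.

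— *Tests:* a finite list. Each test is a group $R\subseteq\mathcal V$ with $k$ partitions of $R$ into $L$ parts. A uniform test satisfies $\Pr[j\in R]=1/K$ for all $j$.

Let $\mathcal T_j$ be the cells containing $j$, and let $\mathcal D\subseteq\mathcal T_j$. We say that $\mathcal D$ *covers* a set if a single cell of $\mathcal D$ contains that set. A partition is *exposing* if $\mathcal D$ covers $R\setminus P$ for some part $P\not\ni j$. The *error* of the design is
$$\mathrm{err}=\max_{j}\ \max_{|\mathcal D|\ge\alpha^3|\mathcal T_j|}\ \mathbb E\Big[\mathbf 1[\mathcal D\text{ does not cover }R]\,(2/L)^{\#\text{exposing partitions}}\ \Big|\ j\in R\Big].$$
The design is *$m$-small* if $|\mathcal T|\le m$, $|\mathcal V|^3\le\alpha^4m$, $kL\le\log m$, and there are at most $2^{\log^2m}$ tests.

**Proposition 4 (Reduction).** Let $\alpha$ be below a sufficiently small absolute constant. Suppose we are given a gap formula with $m$ clauses, an $m$-small design, and a power of two $D\in[2,m]$. In time $2^{O(\alpha m)}$ we can either refute the formula, or construct a number $\Lambda>0$ and an instance of the form in Theorem 3. The instance is $\beta$-regular with $\beta=1/(D+1)$, and:

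**(1)** If the formula is satisfiable, then $\mathrm{OPT}\ge\Lambda$.

**(2)** Otherwise, $\mathrm{OPT}\le\Lambda\big(\mathrm{err}+O(1/(\alpha|\mathcal V|))+7K/D\big)$.

### 4.2 A DESIGN WITH SQUARED ERROR

Fix an integer $\ell\ge3$. For a large integer $w$, set
$$\alpha=2^{-w},\quad L=4^\ell,\quad a=(2L+4)w,\quad M=2^{(4\ell+1)a},\quad K=M^\ell,\quad k=\tfrac12\log M .$$
Thus $4^k=M$ and $L^k=K$.

— *Checkers:* $\mathcal V$ is the $\mathbb F_2$-vector space with $K^2/M^2$ elements.

— *Cells:* Fix $H\subseteq\mathbb F_{2^a}$ of density $\alpha$. There is one cell $\{j:\phi(\pi(j))\in H\}$ for each $\mathbb F_2$-linear map $\pi:\mathcal V\to\mathbb F_{2^a}$ and each polynomial $\phi$ over $\mathbb F_{2^a}$ of degree less than $2L$.

— *Tests:* $R$ is a uniform affine subspace with $K/M^2$ elements. Independently for each partition, choose a uniform subspace $R^\circ$ of index $L$ in the direction space of $R$, and split $R$ into its cosets.

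**Proposition 5 (Squared error).** For fixed $\ell$ and all large $w$, this is a design with $2^{O(w^2)}$ cells, $2^{O(w^3)}$ tests and $\mathrm{err}\le 2M^2/K^2$.

Covering $R$ alone would not suffice. If $\mathcal D$ consists of the cells avoiding one checker $x_0$, it covers no group containing $x_0$, and about a $1/K$ fraction of groups contain $x_0$. We show that, down to probability about $1/K^2$, a single such checker is the only obstruction. Deleting its part removes the obstruction.

## 5 CONCLUSION

Under the assumptions used to analyze QUPAC, the ratio $1-e^{-\beta}$ can be raised to $\Omega(\beta^{2/3})$ in polynomial time. Under SH⁺, the exponent $2/3$ cannot be lowered. Under SH alone, the best exponent lies in $[1/2,2/3]$. A design as in Proposition 5 with only $2^{O(w)}$ cells would close that gap.

## A LIMITATIONS

1. **Worst-case instances.** The hard retrievers are constructed rather than trained, and the hard graphs are large. We study the workload loss, not performance on unseen queries.
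2. **Large budgets.** Some restriction of this kind is necessary. Since $V_X\le B/N$, Lemma 1 shows that line 1 of Algorithm 1 already has ratio $(1+2B/(\beta N))^{-1}$.
3. **Running time.** Theorem 3 does not exclude better ratios in time $n^{\mathrm{poly}(1/\beta)}$.

## B RELATED WORK

**Non-submodular maximization.** The closest results are the guarantee of Anonymous (2027) and the oracle bound of Bai & Bilmes (2018). The hard functions in the latter are not ranking losses, which is why Theorem 2 does not contradict it.

**Dense constraint satisfaction.** Guessing a few labels and responding to them is a standard algorithmic idea (e.g., Manurangsi & Moshkovitz, 2015). Giving players large subsets of a formula is the birthday repetition method (Aaronson et al., 2014; Manurangsi & Raghavendra, 2017; Golowich, 2026). Our reduction is closest to that of Dinur & Manurangsi (2018), and Theorem 3(2) essentially adapts their equality test. These works measure hardness by instance size, number of variables or additive error. Here each answer also earns a reward on its own, so soundness must be traded against participation probability and list size.

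**Combinatorial tools.** Conditioning on a popular point until a family is spread follows Alweiss et al. (2020) and the zoom-ins of Khot et al. (2018). Our checkers know every block except their own, as in the number-on-the-forehead model (Chandra et al., 1983). Talagrand's inequalities for biased cubes (1995, Section 2.3) suggested that one deletion should square the failure probability. The proofs below use none of these results.

## C PROOFS OF THE TECHNICAL RESULTS

### C.1 PROOF OF LEMMA 1

A relevant graph at position $x$ and a non-relevant graph at position $x'$ contribute
$$[x-x']_+=\int\mathbf 1[t<x]\,\mathbf 1[t>x']\,dt.$$
Since scores are nonnegative, an action $e$ adds $\mathbf 1[t\in I_q(e)]$ to the factor of its graph. Expanding the product gives the single-action gains, plus $|I_q(e)\cap I_q(e')|$ for each pair of actions in opposite classes. These cross terms sum to $\int U_XV_X\,d\mu$.

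Let $n_q(e)$ be the size of the class opposite to the graph of $e$, and put $\sigma(e)=\sum_qn_q(e)A_q(e)$. Each active pair gains the full score and no pair loses, so $\Delta(\{e\})\ge\beta\sigma(e)$. The hinge is 1-Lipschitz, so $\Delta(X)\le\sum_{e\in X}\sigma(e)\le g(X)/\beta$.

Finally, $n_q(e)\ge N/2$ in the small class and $n_q(e)=s_q$ in the large class. Hence $\int u_e\,d\mu\le2\sigma(e)$ and $\int v_e\,d\mu\le\sigma(e)$. Summing over $X$ completes the proof. □

### C.2 PROOF OF THEOREM 2

**Merging.** Let $X,Y$ be attacks and $B\ge2$. Actions on the same graph have $u_ev_{e'}=0$. Color the graphs red or blue at random, and keep the red actions of $X$ and the blue actions of $Y$. This retains a quarter of $\int U_XV_Y\,d\mu$ in expectation, and conditional expectations find a coloring that does as well.

Next keep the $\lceil B/2\rceil$ red actions that contribute most. Then keep the $\lfloor B/2\rfloor$ blue actions that contribute most. This retains a further fraction at least $\lceil B/2\rceil\lfloor B/2\rfloor/B^2\ge2/9$. By Lemma 1, the resulting attack has gain at least $\frac1{18}\int U_XV_Y\,d\mu$.

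**(1)** Take $\beta$ to be the largest valid value, so that $\beta\ge1/N$. All functions involved are step functions with polynomially many steps. The running time is therefore polynomial.

Let $\mathrm{ALG}$ be the gain returned, and let $X^*$ be optimal, with functions $U^*,V^*$. Line 1 gives $g(X^*)\le\mathrm{ALG}$, so Lemma 1 gives ratio $\beta$. If $B=1$, line 1 is optimal. Assume $B\ge2$.

Fix $e\in X^*$ and consider its loop. On $W_e\setminus Z_r$ we have $\sum_{s\le r}V_{Y_s}\ge1$. By lines 5 and 6,
$$\int_{W_e\setminus Z_r}U^*d\mu\le\sum_{s\le r}\int U^*V_{Y_s}\,d\mu\le18r\,\mathrm{ALG}.\tag{1}$$
At every point, $\sum_s\mathbf 1_{Z_{s-1}}V_{Y_s}\le2$. Also, $Z_r\subseteq Z_{s-1}$ for $s\le r+1$. The choice of $Y_s$ thus gives
$$(r+1)\int_{Z_r}V^*d\mu\le\sum_{s\le r+1}\int_{Z_{s-1}}V_{Y_s}\,d\mu\le2\mu(W_e).\tag{2}$$
Put $z=\beta^{1/3}$ and $E=\{V^*\ge z\}$. On $E$ we have $U^*\le1\le V^*/z$. So (1) and (2) yield
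$$\int_{W_e\cap E}U^*d\mu\le18r\,\mathrm{ALG}+\frac{2\mu(W_e)}{(r+1)z}.$$
Sum over the at most $N$ actions of $X^*$, and use $V^*=\frac1N\sum_{e\in X^*}\mathbf 1_{W_e}$. Adding the contribution from outside $E$ and applying Lemma 1,
$$\int U^*V^*d\mu\le18r\,\mathrm{ALG}+\frac{2\int V^*d\mu}{(r+1)z}+z\int U^*d\mu\le(18+2+2)\,\beta^{-2/3}\mathrm{ALG}.$$
Hence $\Delta(X^*)\le23\beta^{-2/3}\mathrm{ALG}$.

**(2)** Replace negative scores by zero. This gives a $\beta$-regular instance with loss $\mathcal L^+\ge\mathcal L$. Apply part (1) to obtain $X$, and keep each action of $X$ independently with probability $1/2$.

For any query and pair, with probability at least $1/4$ we keep exactly those of its actions that have positive score. All terms of the loss are nonnegative, so the expected loss is at least $\mathcal L^+(X)/4$. Conditional expectations make this deterministic. □

### C.3 PROOF OF PROPOSITION 4

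We first show that it suffices to specify labels and distances.

**Lemma 6 (Realization).** Suppose we are given labels, actions $1,\dots,m_c$ for each $c$, and rational distances $d(q,c,s)\in[0,2]$, where $s=0$ means no action. In polynomial time we can construct graphs and a ReLU message-passing encoder with these labels, such that the distance vectors reachable by label-preserving flips are exactly the given ones.

*Proof.* Let $G_q$ be the cycle of length $q+2$. Let $G_c$ be the disjoint union of the cycles of its relevant queries and the stars $K_{1,1},\dots,K_{1,m_c}$. Add isolated nodes to the corpus graphs so that all query and corpus graphs have different node counts.

The labels are then correct. Deleting an edge of $K_{1,s}$ preserves them and lowers $\sum_v\deg(v)^2$ by exactly $2s$.

Put $\chi(G)=\sum_v(W+\deg(v)^2)$, where the polynomially bounded integer $W$ exceeds every possible sum of squared degrees. Then $\chi$ determines the node count, which flips do not change. Define the embedding in $\mathbb R^Q$ as a function of $\chi$, as follows.

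— For the node count of $G_q$, it is twice the $q$-th unit vector.

— For the node count of $G_c$, it is $(2-d(q,c,s))_{q\in Q}$. Here $s=(\chi(G_c)-\chi)/2$ if this is an integer in $[1,m_c]$, and $s=0$ otherwise.

The hinge distance is then $d(q,c,s)$, and every flip acts as a listed action or as no action.

One round of sum aggregation computes degrees. A ReLU layer followed by sum pooling computes $\chi$. One more hidden ReLU layer interpolates the embedding at the polynomially many values of $\chi$. □

**Players.** Assign the clauses to cells in round-robin order, so that each cell receives at most $2m/|\mathcal T|$ of them. Checker $j$ *owns* the clauses whose cell contains $j$. These involve at most $6\alpha m$ variables. An *answer* of $j$ is an assignment to these variables that satisfies the owned clauses. If some checker has no answer, the formula is refuted.

Identify the variables with distinct elements of a field $\mathbb F$ of characteristic two, where $3m\le|\mathbb F|<6m$. Fix $H'\subseteq\mathbb F$ of density $\alpha$. For each $u\ne0$ and $v$ in $\mathbb F$, create $|\mathcal V|$ *readers* $i$, each with the variable set $S_i=\{x:ux+v\in H'\}$. Let $\mathcal I$ be the set of readers. An answer of $i$ is any assignment to $S_i$. Note that $|S_i|\le6\alpha m$.

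Given answers of $i$ and $j$, let $\mathcal D_{ij}\subseteq\mathcal T_j$ consist of the cells having a clause with a variable to which the two answers give different values. Call the pair *close* if $|\mathcal D_{ij}|<\alpha^3|\mathcal T_j|$.

**Lemma 7 (Few close pairs).** Let $b=\lceil8/(\alpha\eta)\rceil$. If the formula is unsatisfiable, then for any choice of one answer per player, at most a $b/|\mathcal V|$ fraction of the pairs $(i,j)$ are close.

*Proof.* Take any $b$ checkers. By Chebyshev's inequality, at most a $1/(\alpha b)+\alpha\le\eta/4$ fraction of cells contain none of them. So together they own all but at most $\eta m/2$ clauses.

Merge their answers into one assignment. An owned clause can be violated only if it contains a variable on which two of the answers conflict. There are therefore at least $\eta m/(2\lambda)$ such variables. Hence some two of the $b$ checkers conflict on at least $\kappa=\eta m/(\lambda b^2)$ variables. For small $\alpha$, we have $\kappa\ge24\alpha^3m$.

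For a fixed set $Z$ of variables and a uniform reader, $|S_i\cap Z|$ has mean $\alpha|Z|$ and variance at most $\alpha|Z|$. Call $i$ *exceptional* if, for some two checkers with at least $\kappa$ conflicts, $S_i$ contains fewer than $\alpha\kappa/2$ of these conflicts. By Chebyshev's inequality and a union bound, the exceptional fraction is at most $2|\mathcal V|^2/(\alpha\kappa)\le1/|\mathcal V|$.

Each cell accounts for at most $6m/|\mathcal T|$ variables, and $|\mathcal T_j|=\alpha|\mathcal T|$. So the answers of a close pair differ on fewer than $6\alpha^4m\le\alpha\kappa/4$ variables. Two checkers close to $i$ thus have fewer than $\alpha\kappa/2$ conflicts in $S_i$. It follows that a non-exceptional reader is close to at most $b-1$ checkers. □

**Hashing.** For a power of two $p$, we use the following standard hash of bit strings $(x_t)$ of length at most $m'$:
$$h(x)=\operatorname{Tr}\Big(u\sum_tx_tv^t\Big)\in\mathbb F_p .$$
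Here $u,v$ are uniform in the smallest extension of $\mathbb F_p$ with at least $m'p$ elements. For distinct strings of equal length, the inner sums coincide with probability at most $1/p$. Otherwise the difference of the hashes is uniform. The collision probability is therefore at most $2/p$, and the family has polynomial size.

**Messages and lists.** A *seed* consists of a test, a hash $h_P$ into $\mathbb F_L$ for each of its $kL$ parts $P$, and a hash $h_0$ into $\mathbb F_D$. These are chosen independently. The set $\Sigma$ of seeds has size $2^{O(\log^2m)}$.

For $Y\subseteq\mathcal V$, let $S_i[Y]$ be the variables of $S_i$ that occur in a clause whose cell contains $Y$. Every checker in $Y$ assigns values to these variables. The *message* of an answer $f$ of reader $i$ is
$$\Big(f|_{S_i[R]},\ \big(h_P(f|_{S_i[R\setminus P]})\big)_P\Big).$$
From its own answer, a checker $j\in R$ can compute its version of every entry except the $k$ entries with $j\in P$. Its *list* consists of the $L^k$ ways to fill in those entries. A checker outside $R$ has an empty list.

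Two answers *match* on a seed if the message has the same $h_0$-value as some member of the list. Restrictions of a single assignment match whenever $j\in R$.

Now consider a pair that is not close. If $\mathcal D_{ij}$ covers $R$, the first entries differ. Each exposing partition gives an entry that $j$ computes from a different string than $i$ does. These entries agree independently, each with probability at most $2/L$. Adding collisions of $h_0$, we obtain
$$\Pr[\text{match}\mid j\in R]\le\mathrm{err}+2K/D.\tag{3}$$

**The instance.** The corpus contains:

— $D$ copies of each reader;

— $D|\mathcal I|/|\mathcal V|$ copies of each checker;

— one positive sentinel and $2|\mathcal I|$ negative sentinels.

The actions of a copy are the answers of its player. Sentinels have no actions. Set $B=N$ and $\gamma=1/2$.

There is one query for each $(i,\sigma,z)\in\mathcal I\times\Sigma\times\mathbb F_D$, with the following labels and distances.

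| Graph | Relevant | Clean distance | Distance after an action |
|---|---|---|---|
| Copy of $i$ | yes | $0$ | $1$ if $z=h_0(\text{message})$, else $0$ |
| Positive sentinel | yes | $1$ | no actions |
| Copy of a checker | no | $3/2$ | $1/2$ if $z\in h_0(\text{list})$, else $3/2$ |
| Copy of another reader | no | $3/2$ | $3/2$ |
| Negative sentinel | no | $1/2$ | no actions |

All scores are nonnegative. Every pair containing a sentinel is active, and sentinels make up at least a $1/(D+1)$ fraction of each class. The instance is therefore $\frac1{D+1}$-regular.

Each player has at most $2^{6\alpha m}$ answers, and $\alpha m\ge m^{3/4}$. Together with Lemma 6, the construction takes time $2^{O(\alpha m)}$.

**The gap.** Suppose that $n_1$ reader copies and $n_2$ checker copies move on a query. Its loss is then $(n_1+1)(n_2+2|\mathcal I|)$. For fixed $i$, we have
$$\sum_zn_1\le D,\qquad\mathbb E_\sigma\sum_zn_2\le D|\mathcal I|\,L^k/K\le D|\mathcal I|.$$
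Moreover, $\sum_zn_1n_2$ counts the matches among the $D^2|\mathcal I|$ pairs formed by a copy of $i$ and a checker copy.

Put $\Lambda=|\Sigma|\,|\mathcal I|^2D^2/K$. Let $\psi(X)$ be the average of $\Pr[\text{match}\mid j\in R]$ over a uniform reader copy and a uniform checker copy. Unattacked copies never match. Summing over all queries gives
$$\psi(X)\le\mathcal L(X)/\Lambda\le\psi(X)+5K/D.\tag{4}$$

If the formula is satisfiable, restrict one satisfying assignment to all copies. Then $\psi=1$, which proves (1).

Otherwise, give arbitrary answers to unattacked copies, which cannot decrease $\psi$. Choose one uniform copy of each player, apply Lemma 7 and (3), and average over the choice. This gives $\psi\le b/|\mathcal V|+\mathrm{err}+2K/D$. With (4), this proves (2). □

### C.4 PROOF OF PROPOSITION 5

Constants in $O(\cdot)$ may depend on $\ell$.

The values of $\phi$ at any $2L$ distinct points are independent and uniform. Distinct checkers collide under $\pi$ with probability $2^{-a}$. Hence $\Pr[j\in T]=\alpha$ and $\Pr[j,j'\in T]\le\alpha^2+2^{-a}\alpha\le\alpha^2(1+\alpha)$. Also, $|R|/|\mathcal V|=1/K$. The counts of cells and tests follow because $a$, $k$ and $\dim\mathcal V$ are all $O(w)$.

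The design is invariant under translations, so we take $j=0$. From now on, a *group* is a linear subspace with $K/M^2$ elements. The *density* of a family of groups is its fraction among all groups. For linearly independent $x_1,\dots,x_s$, a uniform group satisfies
$$\Pr[x_1,\dots,x_s\in R]\le K^{-s}.\tag{5}$$
Indeed, whenever it is nonzero, this probability equals $\prod_{t<s}(|R|-2^t)/(|\mathcal V|-2^t)$.

Let $J$ be $\{0\}$ or $\{0,x_0\}$ with $x_0\neq0$. Call a family $\mathcal A$ of groups *spread over $J$* if:

— every member contains $J$;

— its density is at least $K^{-2}$;

— every $x\notin J$ lies in at most a $1/M$ fraction of its members.

**Lemma 8 (Intersections).** If $\mathcal A$ is spread over $J$, then independent uniform $R_1,R_2\in\mathcal A$ satisfy
$$\mathbb E\big[\mathbf 1[R_1\cap R_2\ne J]\,|R_1\cap R_2|^a\big]=O(2^{-a}).$$

*Proof.* Let $Y\subseteq\mathcal V$ have at most $K/M$ points, and let $R$ be uniform in $\mathcal A$. By (5) and a union bound, for $s\ge4\ell$,
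$$\Pr[\operatorname{rank}(R\cap Y)\ge s]\le K^2(|Y|/K)^s\le M^{2\ell-s}\le M^{-s/2}.\tag{6}$$
In particular, $\mathbb E|R\cap Y|\le2^{4\ell}+KM^{-2\ell}=O(1)$.

Write $p_x=\Pr[x\in R]$, and let $Y$ be the $K/M$ points outside $J$ with the largest $p_x$. Then $\sum_{x\in Y}p_x=O(1)$. Since $p_x\le1/M$ on $Y$, we get $\sum_{x\in Y}p_x^2=O(1/M)$.

Every other point outside $J$ has $p_x=O(M/K)$, and $\sum_xp_x=K/M^2$. So these points also contribute $O(1/M)$. Therefore
$$\Pr[R_1\cap R_2\ne J]\le\sum_{x\notin J}p_x^2=O(1/M).$$
Use this bound for intersections of dimension below $4\ell$, and (6) with $Y=R_1$ for the rest. The expectation is at most
$$O(2^{4\ell a}/M)+\sum_{s\ge4\ell}(2^aM^{-1/2})^s=O(2^{-a}).\qquad\square$$

**Lemma 9 (Spread families reach almost every cell).** Let $\mathcal A$ be spread over $J$. For each $R\in\mathcal A$, fix a subspace $R^\circ$ of index $L$ with $R^\circ\cap J=\{0\}$. Put $Y_R=R$ if $J=\{0\}$, and $Y_R=R\setminus(x_0+R^\circ)$ otherwise. Then all but an $O(\alpha^4)$ fraction of the cells in $\mathcal T_0$ contain some $Y_R$.

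*Proof.* For a uniform cell of $\mathcal T_0$, the map $\pi$ is uniform. Independently of $\pi$, the values of $\phi$ at any $2L-1$ distinct nonzero points are independent and uniform.

Each $Y_R$ consists of $R^\circ$ and $\nu=L-|J|$ nonzero cosets of it. Let $E_R$ be the event that $\pi$ vanishes on $R^\circ$ and the cell contains $Y_R$. Then
$$\Pr[E_R]\ge P_0:=|R^\circ|^{-a}\alpha^\nu,$$
and $P_0$ does not depend on $R$. For any two members, counting only the conditions on $\pi$,
$$\Pr[E_{R_1}\cap E_{R_2}]\le|R_1^\circ+R_2^\circ|^{-a}\le P_0^2\,\alpha^{-2L}\,|R_1\cap R_2|^a.\tag{7}$$

Now suppose that $R_1\cap R_2=J$, so that $R_1^\circ\cap R_2^\circ=\{0\}$. We claim that the $2\nu$ nonzero cosets in $Y_{R_1}$ and $Y_{R_2}$ have distinct nonzero images modulo $R_1^\circ+R_2^\circ$.

First, $R_1\cap R_2^\circ=J\cap R_2^\circ=\{0\}$. So $R_1/R_1^\circ$ embeds in the quotient, and by symmetry so does $R_2/R_2^\circ$.

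Second, suppose that $y_1\in Y_{R_1}$ and $y_2\in Y_{R_2}$ have the same image. Then $y_1+r_1=y_2+r_2$ for some $r_1\in R_1^\circ$ and $r_2\in R_2^\circ$. This point lies in $J$. It is not $x_0$, because the coset of $x_0$ was deleted from $Y_{R_1}$. So it is $0$, and both cosets are zero. This proves the claim.

Condition on $\pi$ vanishing on $R_1^\circ+R_2^\circ$. By the claim, $\pi$ sends the $2\nu$ cosets to distinct nonzero points, except with probability at most $2L^22^{-a}$. Since $2^{-a}\alpha^{-2L}=\alpha^4$,
$$\Pr[E_{R_1}\cap E_{R_2}]\le|R^\circ|^{-2a}\big(\alpha^{2\nu}+2L^22^{-a}\big)\le P_0^2\,(1+2L^2\alpha^4).\tag{8}$$

Let $Z$ be the fraction of $R\in\mathcal A$ for which $E_R$ occurs. We have $\mathbb EZ\ge P_0$. By (7), (8) and Lemma 8, $\mathbb EZ^2\le P_0^2(1+O(\alpha^4))$. Hence
$$\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1-O(\alpha^4).\qquad\square$$

**Bounding the error.** Fix $\mathcal D\subseteq\mathcal T_0$ with $|\mathcal D|\ge\alpha^3|\mathcal T_0|$. For large $w$, whenever Lemma 9 applies, $\mathcal D$ covers one of the sets $Y_R$.

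Let $\mathcal A_0$ be the family of groups not covered by $\mathcal D$. By Lemma 9, no subfamily of $\mathcal A_0$ is spread over $\{0\}$. By (5), every family of density at least $M/K$ is spread over $\{0\}$. So $\mathcal A_0$ has density below $M/K$.

Let $\mathcal A_1\subseteq\mathcal A_0$ consist of the groups for which more than a $1/L$ fraction of the choices of $R^\circ$ give a non-exposing partition. Suppose that $\mathcal A_1$ has density at least $M^2/K^2$.

It is not spread over $\{0\}$, so some $x_0\ne0$ lies in more than a $1/M$ fraction of its members. These members form a family $\mathcal A$ of density at least $M/K^2$. Over $\mathbb F_2$, every $x\notin\{0,x_0\}$ is linearly independent of $x_0$. By (5), such an $x$ lies in at most a $1/M$ fraction of $\mathcal A$. So $\mathcal A$ is spread over $\{0,x_0\}$.

At most a $1/L$ fraction of the index-$L$ subspaces of a group contain $x_0$. Each $R\in\mathcal A$ therefore has a non-exposing choice $R^\circ\not\ni x_0$. By Lemma 9, $\mathcal D$ covers $R\setminus(x_0+R^\circ)$ for one of these choices. The deleted part does not contain $0$, so that partition is exposing, a contradiction. Thus $\mathcal A_1$ has density below $M^2/K^2$.

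For $R\in\mathcal A_0\setminus\mathcal A_1$, the $k$ partitions are independent, and so
$$\mathbb E\big[(2/L)^{\#\text{exposing}}\mid R\big]\le(1/L+2/L)^k\le4^k/L^k=M/K.$$
Therefore $\mathrm{err}\le M^2/K^2+(M/K)^2=2M^2/K^2$. □

### C.5 PROOF OF THEOREM 3

Fix an integer $\ell>\max\{3,1/\varepsilon\}$. Given a 3CNF formula with $m_0$ clauses, compute its gap formula with $m$ clauses. We may assume that $m$ is large.

**(1)** Use the design of Section 4.2 with $w=\lfloor c\sqrt{\log m}\rfloor$, and put $D=K^3$. For a small enough constant $c=c(\ell)>0$, the design is $m$-small and $D\le m$.

We have $|\mathcal V|=K^2/M^2$ and $1/\alpha=o(M)$. By Propositions 4 and 5, an unsatisfiable formula gives
$$\mathrm{OPT}/\Lambda\le\frac{2M^2+O(M^2/\alpha)+7}{K^2}\le\frac{M^3}{K^2}=K^{-2+3/\ell}.$$
Since $\beta\ge1/(2K^3)$ and $1/\ell<\varepsilon$, this is less than $\beta^{2/3-\varepsilon}$ for large $m$. A satisfiable formula gives $\mathrm{OPT}\ge\Lambda$. So evaluating the loss of an attack with ratio $\beta^{2/3-\varepsilon}$ decides the formula.

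Now $1/\beta$ is at most a fixed power of $1/\alpha$. Choose $\tau>0$ so that $\beta^{-\tau}\le\alpha^{-1/2}$. Since $n=2^{O(\alpha m)}$, the total time is
$$2^{O(\sqrt\alpha\,m)}\le2^{m_0/2^{\Omega(\sqrt{\log m_0})}},$$
which contradicts SH⁺.

**(2)** Put $w=\lfloor(\log m)/(3\ell+4)\rfloor$, $\alpha=2^{-w}$, $K=\alpha^{-\ell}$ and $D=K^2$. Let $\mathcal V=\mathbb F_K$, and fix $H\subseteq\mathbb F_K$ of density $\alpha$. The cells are $\{j:uj+v\in H\}$ for all $u,v\in\mathbb F_K$. The tests are the singletons, with $k=0$ and $L=2$.

This is an $m$-small design. Its error is zero, because any nonempty $\mathcal D\subseteq\mathcal T_j$ covers $\{j\}$. By Proposition 4, an unsatisfiable formula gives $\mathrm{OPT}/\Lambda=O(K^{-1+1/\ell})$. Since $\beta\ge1/(2K^2)$, this is less than $\beta^{1/2-\varepsilon}$ for large $m$.

Decreasing $\tau$ if necessary, the same argument decides the formula in time $2^{O(\sqrt\alpha\,m)}\le2^{m_0^{1-\Omega(1)}}$, which contradicts SH. □
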